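# Wasserstein Approximation by Log-concave Distributions under Convexity at Infinity and Discontinuous Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees for Score-based Generative Models (SGMs) replace strong log-concavity by a two-point condition: the gradient of the potential, which may be discontinuous, is $\mu$-strongly monotone for points at distance at least $R$. We ask how far such a distribution can be from a strongly log-concave one. We prove that it can always be coupled with a $\mu$-strongly log-concave distribution so that the two samples differ by at most $2R$ almost surely. The bound depends on neither the dimension nor the semiconvexity constant, and it remains true for $\mu=0$. One approximating distribution serves for all log-concave reweightings at once, and for this distribution the constant $2$ is then optimal. We also find the optimal uniform distance between the potentials in every dimension. In contrast, from dimension two onwards the potential need not be a Lipschitz, or even a uniformly continuous, perturbation of any convex function. As applications, the generative algorithm stays close, path by path, to one with a strongly log-concave target, and the Kannan–Lovász–Simonovits inequality extends to semiconvex potentials that are convex only at large distances.

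## 1 Introduction

SGMs (Song et al., 2021) generate data by reversing a noising diffusion. Their Wasserstein analysis is simplest for strongly log-concave data, and much recent work aims to remove this restriction. Bruno and Sabanis (2025) treat distributions $\pi_{\mathsf D}\propto e^{-U}$ for which $\nabla U$ is $\mu$-strongly monotone at distances at least $R$ and $U$ is $K$-semiconvex. They place no upper bound on the curvature of $U$, so $\nabla U$ may jump. They also relate their assumption to the weak convexity of Conforti (2024).

This assumption restricts the distance between two points, not their location. The non-convex region of $U$ may therefore be unbounded, and no log-concave reference distribution is given. A parallel literature starts from such a reference and perturbs its potential by a bounded, Lipschitz or Hölder function. It is natural to ask whether the two-point condition contains a hidden reference distribution:

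> *How far from strong log-concavity can a data distribution be when its potential is only semiconvex and strongly convex at infinity?*

We answer this question for three notions of distance. The approximating potential is always the largest $\mu$-strongly convex function $U^{\mathsf c}$ below $U$.

Our main result concerns the displacement of samples. Theorem 6 shows that $X\sim\pi_{\mathsf D}$ can be written as
$$
X=X^{\mathsf c}+\xi,\qquad \mathcal L(X^{\mathsf c})\propto e^{-U^{\mathsf c}},\qquad |\xi|\le 2R\quad\text{almost surely},
$$
where $\xi$ may depend on $X^{\mathsf c}$. This holds in every dimension, however high the barriers between modes.

For the values of the potential, Theorem 7 gives the optimal bound $0\le U-U^{\mathsf c}\le \frac{d}{4(d+1)}(K+\mu)R^2$. For its gradient, no bound is possible: Theorem 9 exhibits an admissible potential on $\mathbb R^2$ that is not the sum of a convex and a uniformly continuous function. Such examples disappear as soon as the curvature is bounded above. Dropping the upper curvature bound is thus what takes the class of Bruno and Sabanis (2025) beyond Lipschitz perturbations.

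The proof of the main result has two steps. We first show that $\nabla U$ and $\nabla U^{\mathsf c}$ are monotone *relative to each other* at distances at least $2R$. We then show that a bound in the Wasserstein distance of order infinity can be verified on line segments, where this relative monotonicity becomes a likelihood ratio ordering.

*Notation.* For continuous $F:\mathbb R^d\to\mathbb R$ with $e^{-F}$ integrable, $\pi_F$ is the probability measure with density proportional to $e^{-F}$. We write $\mathcal L(X)$ for the law of $X$ and $W_2$ for the Wasserstein distance of order two. The distance $W_\infty(\nu,\nu')$ is the least $\rho$ for which $\nu$ and $\nu'$ have a coupling with $|X-X'|\le\rho$ almost surely. It dominates every $W_p$. The closed $\rho$-neighbourhood of a set $A$ is $A^\rho$. Inequalities involving the gradient of a locally Lipschitz function are required only where that gradient exists.

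## 2 Technical Background on Scores and Posteriors

The forward process is $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ with $X_0\sim\pi_{\mathsf D}=\pi_U$. Let $p_t$ be the density of $X_t$ and let $\sigma_t^2=1-e^{-2t}$. Given $X_t=x$, the posterior law $\pi_{t,x}$ of $X_0$ has potential
$$
z\mapsto U(z)+\frac{|x-e^{-t}z|^2}{2\sigma_t^2}. \tag{1}
$$
Its mean $D_t(x)$ is the denoiser. Differentiation under the integral sign gives
$$
\nabla\log p_t(x)=\frac{e^{-t}D_t(x)-x}{\sigma_t^2},\qquad
\nabla^2\log p_t(x)=\frac1{\sigma_t^2}\left(\frac{\operatorname{Cov}(\pi_{t,x})}{e^{2t}-1}-I_d\right). \tag{2}
$$

Fix a stepsize $\gamma\in(0,1)$, an early stopping time $\epsilon>0$ and a horizon $T=\epsilon+J\gamma$. Put $\tau_j=T-j\gamma$. For a measurable score estimator $s$, the Euler–Maruyama algorithm is
$$
Y_{j+1}=Y_j+\gamma\big(Y_j+2s(\tau_j,Y_j)\big)+\sqrt{2\gamma}\,Z_{j+1},\qquad 0\le j<J, \tag{3}
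$$
where $Y_0,Z_1,\dots,Z_J$ are independent standard Gaussian vectors.

## 3 Log-concave Approximation of the Data Distribution

### 3.1 Assumptions

The main result uses only the following condition.

**Assumption 1.** The potential $U:\mathbb R^d\to\mathbb R$ is locally Lipschitz and $e^{-U}$ is integrable. There exist $\mu\ge0$ and $R>0$ such that
$$
\langle\nabla U(x)-\nabla U(\bar x),x-\bar x\rangle\ge\mu|x-\bar x|^2\qquad\text{when } |x-\bar x|\ge R.
$$

To compare the values of two potentials, we also need control at short distances.

**Assumption 2.** There is $k:(0,\infty)\to\mathbb R$, with $r\mapsto rk(r)$ locally integrable on $[0,\infty)$, such that
$$
\langle\nabla U(x)-\nabla U(\bar x),x-\bar x\rangle\ge\big(\mu-k(r)\big)r^2\qquad\text{when } r=|x-\bar x|>0,
$$
and $\mathsf B:=\sup_{r\ge0}\int_0^r u\,k(u)\,\mathrm du$ is finite.

We will also refer to the inequality
$$
\langle\nabla U(x)-\nabla U(\bar x),x-\bar x\rangle\ge\mu|x-\bar x|^2-c\qquad\text{for all }x,\bar x, \tag{4}
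$$
where $c>0$ is a constant.

**Remark 1.** Two classes satisfy all of these conditions.

(a) Let $\mathcal S(K,\mu,R)$ consist of the potentials that satisfy Assumption 1 and for which $U+\frac K2|\cdot|^2$ is convex. For $\mu>0$, this is the class of Bruno and Sabanis (2025, Assumption 2). We may take
$$
k=(K+\mu)\mathbf 1_{(0,R)},\qquad \mathsf B=\tfrac12(K+\mu)R^2,\qquad c=(K+\mu)R^2 .
$$

(b) A potential is $(\beta,L)$-weakly convex if the left-hand side of (4) is at least $\beta r^2-rf_L(r)$, where $f_L(r)=2\sqrt L\tanh(r\sqrt L/2)$. Fix $\mu\in[0,\beta)$. Since $f_L\le2\sqrt L$, we may take $k(r)=2\sqrt L/r-(\beta-\mu)$ and
$$
R=\frac{2\sqrt L}{\beta-\mu},\qquad \mathsf B=\frac{2L}{\beta-\mu},\qquad c=\frac{L}{\beta-\mu}.
$$

### 3.2 Assumption 1 and the Convex Envelope of the Potential

**Definition 2.** Let $V=U-\frac\mu2|\cdot|^2$. Its convex envelope is
$$
V^{\mathsf c}(y)=\inf\Big\{\sum_{i=0}^d\lambda_iV(x_i):\ \lambda_i\ge0,\ \sum_{i=0}^d\lambda_i=1,\ \sum_{i=0}^d\lambda_ix_i=y\Big\}. \tag{5}
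$$
We set $U^{\mathsf c}=V^{\mathsf c}+\frac\mu2|\cdot|^2$ and $\pi^{\mathsf c}=\pi_{U^{\mathsf c}}$.

By Carathéodory's theorem, (5) is the largest convex minorant of $V$. We show below that it is finite and that $\pi^{\mathsf c}$ is well defined. The next definition expresses the relation between $V$ and $V^{\mathsf c}$ without derivatives.

**Definition 3.** Continuous functions $F,G:\mathbb R^d\to\mathbb R$ are *$\rho$-interlaced* if, for every $x\in\mathbb R^d$ and every unit vector $e$,
$$
t\mapsto F\big(x+(t+\rho)e\big)-G(x+te)\quad\text{is non-decreasing.}
$$

For $C^1$ functions, this means that $\langle\nabla F(x)-\nabla G(y),x-y\rangle\ge0$ whenever $|x-y|=\rho$. Replacing $e$ by $-e$ shows that the relation is symmetric in $F$ and $G$. It is preserved by pointwise limits and by adding the same convex function to both.

The following propositions are the two steps of the main proof. They are proved in Appendices A and B.

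**Proposition 4.** *Under Assumption 1, $V^{\mathsf c}$ is finite, and $V$ and $V^{\mathsf c}$ are $\rho$-interlaced for every $\rho\ge2R$. If moreover $\mu>0$ and (4) holds, then $U$ and $U^{\mathsf c}$ are $\sqrt{c/\mu}$-interlaced.*

**Proposition 5.** *If $F$ and $G$ are $\rho$-interlaced and $e^{-F},e^{-G}$ are integrable, then $W_\infty(\pi_F,\pi_G)\le\rho$.*

Proposition 5 requires no convexity of either potential, and its hypothesis involves a single distance.

### 3.3 Main Results - Optimal Dimension-free Bounds

The upper bounds are proved in Appendix C. The optimality statements come from the examples in Section 3.5.

**Theorem 6.** *Let Assumption 1 hold. Let $\phi:\mathbb R^d\to\mathbb R$ be convex, with $e^{-U-\phi}$ integrable. Then $e^{-U^{\mathsf c}-\phi}$ is integrable and*
$$
W_\infty\big(\pi_{U+\phi},\,\pi_{U^{\mathsf c}+\phi}\big)\le2R. \tag{6}
$$
*In particular, $W_\infty(\pi_{\mathsf D},\pi^{\mathsf c})\le 2R$. If $\mu>0$ and (4) holds, then (6) also holds with $\sqrt{c/\mu}$ in place of $2R$.*

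*For every $\mu\ge0$ and $R>0$, the following hold even among semiconvex potentials.*

1. *If $d\ge2$, the constant $2$ in (6) cannot be lowered.*
2. *For every $d\ge1$ and $a<R/2$, some $\pi_{\mathsf D}$ has $W_\infty$-distance greater than $a$ from every log-concave distribution.*

For example, taking $\mu=\beta/2$ in Remark 1(b) shows that every distribution with a $(\beta,L)$-weakly convex potential is within $W_\infty$-distance $2\sqrt L/\beta$ of a $\beta/2$-strongly log-concave one.

**Theorem 7.** *Under Assumptions 1 and 2,*
$$
0\le U-U^{\mathsf c}\le\frac{d}{2(d+1)}\,\mathsf B. \tag{7}
$$

1. *On $\mathcal S(K,\mu,R)$, the bound equals $\frac{d}{4(d+1)}(K+\mu)R^2$. It is optimal for all values of the parameters.*
2. *For $(\beta,L)$-weakly convex potentials, it equals $\frac d{d+1}\frac L{\beta-\mu}$. It is optimal up to an additive $\log(d+1)$.*

*Both lower bounds apply to the oscillation of $U-\Phi$ for every $\mu$-strongly convex $\Phi$.*

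**Remark 8.** The weaker bound $U-U^{\mathsf c}\le\mathsf B$ follows at once by integrating Assumption 2 along rays, so the content of Theorem 7 is its constant. Theorem 6 does not follow from a bound of this type. Combining (7) with Talagrand's inequality gives only $W_2(\pi_{\mathsf D},\pi^{\mathsf c})\le R\sqrt{(K+\mu)/(2\mu)}$, which diverges as $K\to\infty$ or $\mu\to0$.

**Theorem 9.**

1. *If $d=1$ and $U\in\mathcal S(K,\mu,R)$, then $U-U^{\mathsf c}$ is $(K+\mu)R$-Lipschitz.*
2. *In any dimension, if Assumptions 1 and 2 hold and $\frac\Lambda2|\cdot|^2-U$ is convex for some $\Lambda>0$, then $U-U^{\mathsf c}$ is $\sqrt{\Lambda\mathsf B}$-Lipschitz.*
3. *For every $d\ge2$, some $U\in\mathcal S(\frac12,\frac14,6)$ is not the sum of a convex function and a uniformly continuous function. Within this class, no choice of convex approximant improves the order $\sqrt\Lambda$ in part 2.*

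### 3.4 Consequences for SGMs and Functional Inequalities

Let $p_t^{\mathsf c}$ be the density of the forward process started from $\pi^{\mathsf c}$. For $\mu>0$, it is strongly log-concave with constant
$$
\mu_t=\frac{\mu}{\mu+(1-\mu)e^{-2t}} .
$$
Let $(Y_j^{\mathsf c})$ follow (3) with $s(t,\cdot)=\nabla\log p_t^{\mathsf c}$, using the same $Y_0,Z_1,\dots,Z_J$ as $(Y_j)$. Define the score errors
$$
\mathcal E_j=|s(\tau_j,Y_j)-\nabla\log p_{\tau_j}(Y_j)|,\qquad \varepsilon_{\mathrm{SN}}=\gamma\sum_{j<J}\mathbb E[\mathcal E_j^2].
$$

**Theorem 10.** *Let Assumption 1 hold with $\mu>0$.*

1. *For all $t>0$ and $x\in\mathbb R^d$,*
$$
|\nabla\log p_t(x)-\nabla\log p^{\mathsf c}_t(x)|\le\frac R{\sinh t}.
$$
2. *With $v=e^{2t}-1$, the number of non-negative eigenvalues of $\nabla^2\log p_t(x)$ is at most*
$$
\frac{4R^2}{v\,\big(1-(1+\mu v)^{-1/2}\big)^{2}}.
$$
3. *If $\gamma\le\tanh(\epsilon+\gamma)$, then almost surely*
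$$
|Y_J-Y_J^{\mathsf c}|\le2R+\frac{2\gamma}{\mu\wedge1}\sum_{j<J}e^{-(J-1-j)\gamma}\,\mathcal E_j. \tag{8}
$$
*Consequently,*
$$
W_2(\mathcal L(Y_J),\pi_{\mathsf D})\le W_2(\mathcal L(Y^{\mathsf c}_J),\pi^{\mathsf c})+4R+\frac{3\sqrt{\varepsilon_{\mathrm{SN}}}}{\mu\wedge1}. \tag{9}
$$

The stepsize condition holds whenever $\gamma\le\frac12$ and $\epsilon\ge\gamma^3$. Part 1 shows that the obstruction in Theorem 9 occurs only at time zero: for every $t>0$, $p_t$ is a log-Lipschitz perturbation of a strongly log-concave density. Part 2 bounds the number of directions in which $p_t$ fails to be log-concave at a point, independently of $d$ and $K$.

The term $4R$ in (9) does not vanish, so (9) does not give arbitrary accuracy. It transfers a guarantee for strongly log-concave data at a dimension-free additive cost and with no exponential factor.

For the next result, let $C_P$ denote the Poincaré constant. Let $\Psi_d$ be the least constant such that $C_P(\nu)\le\Psi_d^2\|\operatorname{Cov}(\nu)\|_{\mathrm{op}}$ for all log-concave $\nu$ on $\mathbb R^d$. Klartag (2023) proved $\Psi_d^2=O(\log d)$. The recent preprints of Bizeul et al. (2026) and Balasubramanian and Kasiviswanathan (2026) prove the Kannan–Lovász–Simonovits conjecture, $\sup_d\Psi_d<\infty$.

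**Corollary 11.** *Let Assumption 1 hold, possibly with $\mu=0$, and put $\varsigma^2=\|\operatorname{Cov}(\pi_{\mathsf D})\|_{\mathrm{op}}$. Every $1$-Lipschitz function $f$ satisfies*
$$
\sqrt{\operatorname{Var}_{\pi_{\mathsf D}}(f)}\le\Psi_d(\varsigma+2R)+2R .
$$
*If Assumption 2 also holds, then $C_P(\pi_{\mathsf D})\le e^{\mathsf B/2}\,\Psi_d^2\,(\varsigma+2R)^2$.*

### 3.5 Examples of potentials showing optimality

The claims below are verified in Appendix D.

#### 3.5.1 A concave cap over a convex set

Let $\Delta$ be compact and convex with diameter $R'<R$. For $A>0$, put
$$
V(x)=-\tfrac A2|x|^2+N\operatorname{dist}(x,\Delta)^2,\qquad N=A\,(1-R'/R)^{-2}. \tag{10}
$$
A regular simplex $\Delta$ gives Theorem 7(1). A segment, with $A\to\infty$, gives Theorem 6(2).

#### 3.5.2 Gaussian mixture on a simplex

Let $a_0,\dots,a_d$ be the vertices of a centred regular simplex of side $2\sqrt L$. Theorem 7(2) follows from
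$$
U(x)=\tfrac\beta2|x|^2-\log\sum_{i=0}^de^{\langle a_i,x\rangle}. \tag{11}
$$

#### 3.5.3 A valley with an isolated well

Let $P,P'$ be unit vectors that are nearly, but not exactly, opposite. Let $\chi$ be smooth, zero at the origin, positive elsewhere, and equal to $1$ for $|x|\ge\eta$. Theorem 6(1) follows from large multiples of
$$
V_0(x)=\chi(x)\operatorname{dist}(x,[P,P'])^2+N(|x|-1)_+^2. \tag{12}
$$

#### 3.5.4 A potential with thin cells

Let $q$ be a smooth, even, convex function on $\mathbb R$, with $q''$ bounded and $q'(t)=n$ whenever $n\in\mathbb Z$ and $|t-n|\le7/16$. One obtains such a $q'$ by mollifying the nearest-integer function. On $\mathbb R^2$, put
$$
U(x,y)=q\big(g(y)+x\big)+q\big(g(y)-x\big)+\tfrac14(y^2-x^2). \tag{13}
$$
The choices $g(y)=y^2$ and $g(y)=My$ give the two claims of Theorem 9(3).

## 4 Related Work and Comparison

Work beyond strong log-concavity has followed two main approaches.

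The first imposes a two-point condition. It is used with reflection coupling in Eberle (2016) and is propagated along diffusions in Conforti (2024). It leads to Lipschitz transport maps and their stability in Conforti and Eichinger (2025) and Chewi et al. (2026). For SGMs, it is used by Gentiloni-Silveri and Ocello (2025), Bruno and Sabanis (2025), and Zhang et al. (2026).

The second approach assumes a decomposition of the potential. Bounded perturbations go back to Holley and Stroock (1987). Lipschitz perturbations are studied by Fathi et al. (2024), Brigati and Pedrotti (2025) and Gwóźdź (2026), and Hölder perturbations by Stéphanovitch (2026).

It is well known that Lipschitz perturbations of strongly convex potentials satisfy a two-point condition. Theorem 9 addresses the converse. The potentials of Gentiloni-Silveri and Ocello (2025) and Zhang et al. (2026) have an upper curvature bound, so they are Lipschitz perturbations with dimension-free constants. Those of Bruno and Sabanis (2025) need not be Lipschitz or Hölder perturbations.

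The closest earlier result to Theorem 6 is due to Khudiakova et al. (2025), following Calvez et al. (2023). They show that an $\ell$-Lipschitz perturbation of a $\mu$-strongly convex potential moves the distribution by at most $\ell/\mu$ in $W_\infty$. Such a pair of potentials is $\ell/\mu$-interlaced, so for finite potentials Proposition 5 recovers this bound. By Theorem 9(3), a result on Lipschitz perturbations cannot be applied directly to $\mathcal S(K,\mu,R)$. We know of no earlier bound on the Wasserstein distance from log-concavity in terms of $R$ alone.

For Theorem 7, the closest result is that of Ma et al. (2019). They approximate a potential with $\Lambda$-Lipschitz gradient that is $\mu$-strongly convex outside a fixed ball of radius $R$. Their approximant is $\mu/2$-strongly convex, with uniform error of order $\Lambda R^2$.

**Table 1:** Bounds on the distance from strong log-concavity.

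| Assumption on $U$ | Conclusion | Reference |
|---|---|---|
| $\mu$-strongly convex plus $\ell$-Lipschitz | $W_\infty\le\ell/\mu$ | Khudiakova et al. (2025) |
| $\Lambda$-smooth, strongly convex outside a ball | Uniform error $O(\Lambda R^2)$ | Ma et al. (2019) |
| Assumption 1 | $W_\infty\le2R$ | Theorem 6 |
| $(\beta,L)$-weakly convex | $W_\infty\le2\sqrt L/\beta$, with $\mu=\beta/2$ | Theorem 6 |
| $\mathcal S(K,\mu,R)$ | Uniform error $\frac{d}{4(d+1)}(K+\mu)R^2$, optimal | Theorem 7 |

Several of our tools are classical. Stability of convexity goes back to Hyers and Ulam (1952), and Theorem 9(1) is a variant of the one-dimensional decomposition of Páles (2003). The factor $d/(d+1)$ in (7) arises as in Jung's theorem. Proposition 5 combines the localization theorem of Kannan et al. (1995) with the coupling criterion of Strassen (1965).

We leave one constant undetermined. If any log-concave approximant is allowed and only $\phi=0$ is considered, Theorem 6 places the best multiple of $R$ between $1/2$ and $2$. It equals $1/2$ for $d=1$ (Remark 12), and we do not know its value for $d\ge2$.

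# Appendix

## A Further Details on Assumption 1 and the Convex Envelope

We use a standard fact. If a continuous function $V$ satisfies $V(x)/|x|\to\infty$ as $|x|\to\infty$, then the infimum in (5) is attained (see Benoist and Hiriart-Urruty, 1996).

*Proof of Proposition 4.*

**Regularization.** For $\eta\in(0,1]$, let $\omega_\eta$ be a smooth even probability density supported in the ball of radius $\eta$. Put
$$
V_\eta=V*\omega_\eta+\tfrac\eta2|\cdot|^2 .
$$
Then $V_\eta$ is smooth and converges to $V$ pointwise as $\eta\to0$. For fixed $x,\bar x$, the function $V$ is differentiable at both $x-z$ and $\bar x-z$ for almost every $z$. Averaging Assumption 1 over $z$ gives
$$
\langle\nabla V_\eta(x)-\nabla V_\eta(\bar x),x-\bar x\rangle\ge\eta|x-\bar x|^2\qquad\text{when }|x-\bar x|\ge R. \tag{14}
$$
In the same way, for all $x\neq\bar x$ the left-hand side is at least $-c$ under (4), and at least $-k(r)r^2$ under Assumption 2. Taking $\bar x=0$ in (14) and integrating along rays shows that $V_\eta$ grows at least quadratically. Its convex envelope $V_\eta^{\mathsf c}$ is therefore finite.

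**Contact points.** Fix $y$. There are points $x_i$ and weights $\lambda_i>0$, with sum one, such that
$$
y=\sum_i\lambda_ix_i,\qquad V_\eta^{\mathsf c}(y)=\sum_i\lambda_iV_\eta(x_i).
$$
Let $p$ be a subgradient of $V^{\mathsf c}_\eta$ at $y$. The function $z\mapsto V_\eta(z)-V_\eta^{\mathsf c}(y)-\langle p,z-y\rangle$ is non-negative, and its $\lambda$-average over the $x_i$ is zero. Each $x_i$ is thus a minimizer, so $\nabla V_\eta(x_i)=p$.

This determines $p$ uniquely, and hence $V_\eta^{\mathsf c}$ is differentiable. By (14), points with the same gradient are less than $R$ apart. We conclude that
$$
\nabla V_\eta(x_i)=\nabla V^{\mathsf c}_\eta(y),\qquad |x_i-y|<R\qquad\text{for every }i. \tag{15}
$$

**Relative monotonicity.** By (15), for every $x$,
$$
\langle\nabla V_\eta(x)-\nabla V^{\mathsf c}_\eta(y),x-y\rangle=\sum_i\lambda_i\langle\nabla V_\eta(x)-\nabla V_\eta(x_i),x-x_i\rangle. \tag{16}
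$$
If $|x-y|\ge2R$, then $|x-x_i|\ge R$ for every $i$, and each term is non-negative. Thus $V_\eta$ and $V_\eta^{\mathsf c}$ are $\rho$-interlaced for all $\rho\ge2R$.

Under (4), the right-hand side of (16) is at least $-c$. Adding $\frac\mu2|\cdot|^2$ to both functions adds $\mu|x-y|^2$ to the left-hand side. The resulting pair is therefore $\sqrt{c/\mu}$-interlaced.

**Passage to the limit.** Testing (5) with fixed points and weights gives $\limsup_{\eta\to0}V_\eta^{\mathsf c}(y)\le V^{\mathsf c}(y)$. By (15),
$$
V_\eta^{\mathsf c}(y)\ge\min_{|z-y|\le R+1}V(z).
$$
Hence the convex function $V^{\mathsf c}$ is finite. Jensen's inequality now gives $V_\eta\ge V^{\mathsf c}*\omega_\eta\ge V^{\mathsf c}$, so $V_\eta^{\mathsf c}\ge V^{\mathsf c}$. It follows that $V_\eta^{\mathsf c}\to V^{\mathsf c}$ pointwise, and both interlacing statements pass to the limit. ∎

## B Localization of the Wasserstein Distance of Order Infinity

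We use two published results.

**Localization** (Kannan et al., 1995, Theorem 2.7). Let $f_1,\dots,f_4$ be continuous and non-negative on $\mathbb R^d$. An exponential needle $E$ is given by a point $x$, a unit vector $e$, an interval $[a,b]$ and a real number $\theta$, with
$$
\int_Ef:=\int_a^bf(x+te)\,e^{\theta t}\,\mathrm dt .
$$
If $\int_Ef_1\int_Ef_2\le\int_Ef_3\int_Ef_4$ for every exponential needle, then the same inequality holds for Lebesgue integrals over every convex body.

**Coupling criterion** (Strassen, 1965). We have $W_\infty(\nu,\nu')\le\rho$ if and only if $\nu(A)\le\nu'(A^\rho)$ for every closed set $A$.

*Proof of Proposition 5.*

**Coupling on a needle.** Fix a needle and let $w(t)=e^{\theta t}\mathbf 1_{[a,b]}(t)$. Let $S$ and $S'$ be real random variables with densities proportional to
$$
f(t)=w(t)e^{-F(x+te)},\qquad g(t)=w(t)e^{-G(x+te)} .
$$
For $u<t$, log-concavity of $w$ gives $w(t+\rho)w(u)\le w(u+\rho)w(t)$. Together with the interlacing property, this yields
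$$
f(t+\rho)\,g(u)\le f(u+\rho)\,g(t).
$$
Fix $z\in\mathbb R$ and integrate over $u\le z<t$ to obtain
$$
\mathbb P(S-\rho>z)\,\mathbb P(S'\le z)\le\mathbb P(S-\rho\le z)\,\mathbb P(S'>z).
$$
This is equivalent to $\mathbb P(S-\rho>z)\le\mathbb P(S'>z)$. Since interlacing is symmetric, the same holds with $S$ and $S'$ exchanged. Their quantile functions therefore differ by at most $\rho$, and the quantile coupling satisfies $|S-S'|\le\rho$.

**From needles to $\mathbb R^d$.** Let $A$ be closed and non-empty, and let $\delta>0$. Define
$$
\varphi=\big(1-\operatorname{dist}(\cdot,A)/\delta\big)_+,\qquad\psi=\big(1-\operatorname{dist}(\cdot,A^\rho)/\delta\big)_+ .
$$
If $|z-z'|\le\rho$, then $\operatorname{dist}(z',A^\rho)\le\operatorname{dist}(z,A)$, so $\varphi(z)\le\psi(z')$. The coupling above gives $\mathbb E[\varphi(x+Se)]\le\mathbb E[\psi(x+S'e)]$. In other words,
$$
\int_E\varphi e^{-F}\int_Ee^{-G}\le\int_Ee^{-F}\int_E\psi e^{-G}
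$$
for every needle. We apply localization on balls and let their radius tend to infinity. This gives $\int\varphi\,\mathrm d\pi_F\le\int\psi\,\mathrm d\pi_G$. Letting $\delta\to0$ yields $\pi_F(A)\le\pi_G(A^\rho)$, and the coupling criterion concludes the proof. ∎

## C Proof of the Main Results

*Proof of the upper bounds in Theorem 6.* Let $\rho=2R$, or $\rho=\sqrt{c/\mu}$ in the second case. By Proposition 4, the functions $U+\phi$ and $U^{\mathsf c}+\phi$ are $\rho$-interlaced. By Proposition 5, it remains only to prove integrability.

Put $\phi_\eta=\phi+\eta|\cdot|^2$. The finite convex function $U^{\mathsf c}+\phi$ has an affine minorant, so $e^{-U^{\mathsf c}-\phi_\eta}$ is integrable. Hence Proposition 5 applies with $\phi_\eta$ in place of $\phi$.

Choose a closed ball $A$ with $\pi_{U+\phi}(A)>\frac12$. For small $\eta$, we have $\pi_{U^{\mathsf c}+\phi_\eta}(A^\rho)\ge\pi_{U+\phi_\eta}(A)\ge\frac12$. Therefore
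$$
\int_{\mathbb R^d}e^{-U^{\mathsf c}-\phi_\eta}\le2\int_{A^\rho}e^{-U^{\mathsf c}-\phi}<\infty .
$$
Monotone convergence as $\eta\to0$ completes the proof. ∎

**Remark 12.** For $d=1$, define a convex function $G$ by $G'(y)=\sup\{V'(x):x\le y-R/2\}$. Assumption 1 shows that this supremum is finite and that
$$
V'(y-R/2)\le G'(y)\le V'(y+R/2)\qquad\text{for almost every }y.
$$
Thus $V$ and $G$ are $R/2$-interlaced. The preceding proof, with $G$ in place of $V^{\mathsf c}$, gives the distance $R/2$, which matches Theorem 6(2).

*Proof of (7).* The lower bound is immediate. For the upper bound, take points and weights as in (5). Put $u_i=x_i-y$ and $r_{ij}=|x_i-x_j|$. Since $\sum_i\lambda_iu_i=0$, for $t\in(0,1]$ we have
$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\sum_i\lambda_iV_\eta(y+tu_i)
&=\frac12\sum_{i,j}\lambda_i\lambda_j\big\langle\nabla V_\eta(y+tu_i)-\nabla V_\eta(y+tu_j),\,u_i-u_j\big\rangle\\
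&\ge-\frac12\sum_{i,j:\ r_{ij}>0}\lambda_i\lambda_j\,t\,r_{ij}^2\,k(tr_{ij}).
\end{aligned}
$$
Now $\int_0^1tr^2k(tr)\,\mathrm dt=\int_0^ruk(u)\,\mathrm du\le\mathsf B$, and $\mathsf B\ge0$. Integrating over $t$ gives
$$
V_\eta(y)-\sum_i\lambda_iV_\eta(x_i)\le\frac{\mathsf B}2\Big(1-\sum_{i=0}^d\lambda_i^2\Big)\le\frac{d}{2(d+1)}\mathsf B .
$$
Let $\eta\to0$, and then optimize over the points and weights. ∎

*Proof of Theorem 9, parts 1 and 2.* Let $d=1$. Among the contact points in (15) there are $x_-\le y\le x_+$. Write $p=(V_\eta^{\mathsf c})'(y)=V_\eta'(x_\pm)$. Since $V_\eta''\ge-(K+\mu)$,
$$
p-(K+\mu)(y-x_-)\le V_\eta'(y)\le p+(K+\mu)(x_+-y).
$$
Thus $V_\eta-V_\eta^{\mathsf c}$ is $(K+\mu)R$-Lipschitz, and so is its limit $U-U^{\mathsf c}$.

For part 2, let $H=U-U^{\mathsf c}$. Then $0\le H\le\mathsf B/2$, and $\frac\Lambda2|\cdot|^2-H$ is convex. Wherever $H$ is differentiable,
$$
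0\le H\Big(x-\frac{\nabla H(x)}\Lambda\Big)\le H(x)-\frac{|\nabla H(x)|^2}{2\Lambda}.
$$
Hence $|\nabla H|^2\le\Lambda\mathsf B$ almost everywhere. Since $H$ is locally Lipschitz, the claim follows. ∎

*Proof of Theorem 10.* Let $\pi^{\mathsf c}_{t,x}$ and $D_t^{\mathsf c}$ be the posterior and the denoiser of $\pi^{\mathsf c}$.

**Upper bound on $W_\infty(\pi_{t,x},\pi^{\mathsf c}_{t,\bar x})$.** By (1), up to constants the two potentials are
$$
V(z)+\tfrac\lambda2|z|^2-\langle a,z\rangle\qquad\text{and}\qquad V^{\mathsf c}(z)+\tfrac\lambda2|z|^2-\langle\bar a,z\rangle,
$$
where $\lambda=\mu+e^{-2t}/\sigma_t^2$, $a=e^{-t}x/\sigma_t^2$ and $\bar a=e^{-t}\bar x/\sigma_t^2$. In Definition 3, the quadratic and linear terms contribute the slope $\lambda\rho-\langle a-\bar a,e\rangle$. This is non-negative when $\rho\ge|a-\bar a|/\lambda$. Propositions 4 and 5 give
$$
|D_t(x)-D^{\mathsf c}_t(\bar x)|\le W_\infty(\pi_{t,x},\pi^{\mathsf c}_{t,\bar x})\le\max\{2R,\ \ell_t|x-\bar x|\},\qquad\ell_t=\frac{e^{-t}}{\mu\sigma_t^2+e^{-2t}}. \tag{17}
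$$
Taking $\bar x=x$ and using (2) proves part 1.

**Upper bound on the number of eigenvalues.** Couple $X\sim\pi_{t,x}$ and $X^{\mathsf c}\sim\pi^{\mathsf c}_{t,x}$ so that $\xi=X-X^{\mathsf c}$ satisfies $|\xi|\le2R$. The law of $X^{\mathsf c}$ is $\lambda$-strongly log-concave. By the Brascamp–Lieb inequality, its variance in any unit direction is at most $1/\lambda=v/(1+\mu v)$.

Let $e$ be a unit eigenvector of $\nabla^2\log p_t(x)$ with non-negative eigenvalue. By (2), $\operatorname{Var}\langle X,e\rangle\ge v$. The triangle inequality for standard deviations gives
$$
\mathbb E[\langle\xi,e\rangle^2]\ge v\big(1-(1+\mu v)^{-1/2}\big)^2 .
$$
Summing over an orthonormal family of such eigenvectors and using $\mathbb E[|\xi|^2]\le4R^2$ proves part 2.

**Upper bound on $|Y_J-Y_J^{\mathsf c}|$.** By (2),
$$
x+\gamma\big(x+2\nabla\log p_t(x)\big)=(1-\gamma\coth t)\,x+\frac\gamma{\sinh t}D_t(x),
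$$
and likewise for $p_t^{\mathsf c}$. The stepsize condition makes $1-\gamma\coth\tau_j$ non-negative for $j<J$. Define
$$
\vartheta_j=1-\gamma\coth\tau_j+\frac{\gamma\,\ell_{\tau_j}}{\sinh\tau_j}=1+\gamma-2\gamma\mu_{\tau_j}\ge0,
$$
and let $b_0=0$ and $b_{j+1}=\vartheta_jb_j+2\gamma\mathcal E_j$.

We claim that $|Y_j-Y_j^{\mathsf c}|\le2Re^{-\tau_j}+b_j$. This is clear for $j=0$. Suppose it holds for $j$, and write $t=\tau_j$. Since $\ell_te^{-t}\le1$, (17) bounds the difference of the denoisers by $2R+\ell_tb_j$. Hence
$$
\begin{aligned}
|Y_{j+1}-Y^{\mathsf c}_{j+1}|&\le(1-\gamma\coth t)(2Re^{-t}+b_j)+\frac\gamma{\sinh t}(2R+\ell_tb_j)+2\gamma\mathcal E_j\\
&=2R(1+\gamma)e^{-t}+b_{j+1}\le2Re^{-\tau_{j+1}}+b_{j+1},
\end{aligned}
$$
which proves the claim.

If $\mu\ge1$, then $\mu_t\ge1$ and $\vartheta_j\le e^{-\gamma}$. If $\mu<1$, then $\mu_t$ increases to $1$ and $2\int_0^\infty(1-\mu_t)\,\mathrm dt=\log(1/\mu)$. In that case,
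$$
\prod_{i=j+1}^{J-1}\vartheta_i\le\exp\Big(\int_\epsilon^{\tau_{j+1}}(1-2\mu_t)\,\mathrm dt\Big)\le\frac{e^{-(J-1-j)\gamma}}\mu .
$$
Solving the recursion for $b_J$ gives (8).

**Final upper bound.** By the Cauchy–Schwarz inequality, the last term of (8) has $L^2$-norm at most
$$
\frac2{\mu\wedge1}\Big(\frac\gamma{1-e^{-2\gamma}}\Big)^{1/2}\sqrt{\varepsilon_{\mathrm{SN}}}\le\frac{3\sqrt{\varepsilon_{\mathrm{SN}}}}{\mu\wedge1}.
$$
The triangle inequality and Theorem 6 give (9). ∎

*Proof of Corollary 11.* Use the coupling $|X-X^{\mathsf c}|\le2R$. It shows that $X$ has moments of all orders. For every $1$-Lipschitz $f$, the standard deviations of $f(X)$ and $f(X^{\mathsf c})$ differ by at most $2R$.

Applying this to linear functions gives $C_P(\pi^{\mathsf c})\le\Psi_d^2(\varsigma+2R)^2$. Applying it to a general $f$ then gives the first claim. A perturbation of the potential with oscillation $b$ multiplies the Poincaré constant by at most $e^b$ (Holley and Stroock, 1987). The second claim therefore follows from (7). ∎

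## D Verification of the Examples

**The potential (10).** Let $\Pi$ be the projection onto $\Delta$ and let $n(x)=x-\Pi x$. The gradient of $\operatorname{dist}(\cdot,\Delta)^2$ is $2n$, and $n$ is firmly non-expansive. For $r=|x-\bar x|\ge R$, this gives
$$
\langle n(x)-n(\bar x),x-\bar x\rangle\ge|n(x)-n(\bar x)|^2\ge(r-R')^2\ge(1-R'/R)^2r^2 .
$$
Hence $U=V+\frac\mu2|\cdot|^2$ satisfies Assumption 1. Moreover, $V+\frac A2|\cdot|^2$ is convex.

Take $A=K+\mu$, and let $\Delta$ be a centred regular simplex of side $R'$. Its vertices satisfy $|v_i|^2=\frac{d}{2(d+1)}R'^2$. For every convex $G$,
$$
(V-G)(0)-\frac1{d+1}\sum_i(V-G)(v_i)\ge V(0)-V(v_0)=\frac{d}{4(d+1)}(K+\mu)R'^2. \tag{18}
$$
Letting $R'\uparrow R$ proves Theorem 7(1).

Next take $\Delta=[-ae_1,ae_1]$ with $0<a<R/2$. The function $V/A$ does not depend on $A$, is even, and has exactly two minimizers $\pm a_*e_1$, where $a_*=2Na/(2N-A)>a$. As $A\to\infty$, $\pi_U$ converges weakly to the uniform law on these two points.

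Suppose that, along a sequence $A\to\infty$, some log-concave $\nu_A$ satisfies $W_\infty(\pi_U,\nu_A)\le a$. These measures are tight, and any weak limit is log-concave. The limit gives mass $\frac12$ to each of two disjoint closed balls of radius $a$. This contradicts the convexity of its support and proves Theorem 6(2).

**The potential (11).** Along a line $x+te$, let $m(t)$ be the derivative of $\log\sum_ie^{\langle a_i,x+te\rangle}$. It is a weighted mean of the numbers $\langle a_i,e\rangle$, and $m'(t)$ is their weighted variance. These numbers lie within $\sqrt L$ of the midpoint $m_0$ of their range, so
$$
0\le m'\le L-(m-m_0)^2 .
$$
Thus $\operatorname{artanh}\big((m-m_0)/\sqrt L\big)$ has derivative at most $\sqrt L$. Consequently,
$$
m(t+r)-m(t)\le\sqrt L\,\sup_u\big(\tanh(u+r\sqrt L)-\tanh u\big)=f_L(r),
$$
and $U$ is $(\beta,L)$-weakly convex. With $\delta=\beta-\mu$, we have
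$$
V(0)=-\log(d+1),\qquad V(a_i/\delta)\le-\frac{|a_i|^2}{2\delta}=-\frac d{d+1}\frac L\delta .
$$
The argument of (18), with the points $a_i/\delta$, proves Theorem 7(2).

**The potential (12).** Fix $\eta\in(0,\frac14)$ and set $R=1+2\eta$. Other values of $R$ follow by dilation. Choose $P'\ne-P$ with $|P-P'|>2-\eta$.

The function $V_0$ is the sum of the convex function $\operatorname{dist}(\cdot,[P,P'])^2+N(|\cdot|-1)_+^2$ and a $C^{1,1}$ function $h$. The latter is supported in $\{|x|\le\eta\}$ and does not depend on $N$. In particular, $V_0$ is semiconvex.

Let $|x-\bar x|\ge R$. If both points lie outside $\{|x|\le\eta\}$, monotonicity of the gradient follows from convexity. If $|\bar x|\le\eta$, then $|x|\ge1+\eta$ and
$$
\langle\nabla V_0(x)-\nabla V_0(\bar x),x-\bar x\rangle\ge2N\eta(|x|-\eta)-\|\nabla h\|_\infty(|x|+\eta).
$$
This is non-negative once $N\ge\|\nabla h\|_\infty/\eta$. Hence $U_n=nV_0+\frac\mu2|\cdot|^2$ satisfies Assumption 1 for every $n\ge1$.

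The function $V_0$ is non-negative, with zero set $\{0\}\cup[P,P']$. Its envelope $V_0^{\mathsf c}$ is therefore non-negative and vanishes on the triangle with vertices $0,P,P'$. Choose $Q$ in the relative interior of this triangle with $|Q-P'|<\eta$. The segment $[P,Q]$ meets the zero set of $V_0$ only at $P$. Define the convex functions
$$
\phi_n(x)=n\operatorname{dist}(x,[P,Q])+\sqrt n\,|x-Q| .
$$

The coercive function $V_0+\operatorname{dist}(\cdot,[P,Q])$ vanishes only at $P$. Outside any given ball about $P$ it is at least some $b>0$, and on a smaller ball it is at most $b/2$. The mass of $\pi_{U_n+\phi_n}$ outside the given ball is thus at most $Ce^{-nb/2+C\sqrt n}$. Hence $\pi_{U_n+\phi_n}\to\delta_P$.

On the other hand, $nV_0^{\mathsf c}+\phi_n$ is at least $\sqrt n|x-Q|$ everywhere, and at most $Cn|x-Q|$ for $|x-Q|\le1$. The mass of $\pi_{U_n^{\mathsf c}+\phi_n}$ outside the ball of radius $\delta$ about $Q$ is thus at most $Cn^de^{-\sqrt n\delta/2}$. Hence $\pi_{U_n^{\mathsf c}+\phi_n}\to\delta_Q$.

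It follows that
$$
\liminf_{n\to\infty}W_\infty\big(\pi_{U_n+\phi_n},\pi_{U_n^{\mathsf c}+\phi_n}\big)\ge|P-Q|>\frac{2-2\eta}{1+2\eta}\,R .
$$
Letting $\eta\to0$ proves Theorem 6(1).

**The potential (13) belongs to $\mathcal S(\frac12,\frac14,6)$.** Since $q'$ is non-decreasing and fixes the integers, $|q'(t)-t|\le1$. For $u=t-\bar t$, we obtain
$$
\big(q'(t)-q'(\bar t)\big)u\ge\max\{0,\ u^2-2|u|\}\ge\max\{0,\ \tfrac34u^2-4\}.
$$
The convex function $\Theta(x,z)=q(z+x)+q(z-x)$ therefore satisfies
$$
\big\langle\nabla\Theta(x,z)-\nabla\Theta(\bar x,\bar z),\,(x-\bar x,z-\bar z)\big\rangle\ge\max\{0,\ \tfrac32(x-\bar x)^2-8\}. \tag{19}
$$

The same inequality holds for $(x,y)\mapsto\Theta(x,g(y))$. For $g(y)=My$, this is a linear change of variables. For $g(y)=y^2$, note that $\partial_z\Theta\ge0$ when $z\ge0$, because $\Theta$ is even and convex in $z$. Moreover, $g'(y)(y-\bar y)\ge g(y)-g(\bar y)$, and likewise with $y$ and $\bar y$ exchanged. The left-hand side for the composed function is thus at least that of (19) at $z=g(y)$, $\bar z=g(\bar y)$.

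The quadratic term in (13) adds $\frac12(y-\bar y)^2-\frac12(x-\bar x)^2$. For points $w,\bar w\in\mathbb R^2$ at distance $r$, we conclude that
$$
\langle\nabla U(w)-\nabla U(\bar w),w-\bar w\rangle\ge\max\{-\tfrac12r^2,\ \tfrac12r^2-8\}.
$$
This is at least $r^2/4$ for $r\ge6$, as required. For $d>2$, add one quarter of the squared norm of the remaining coordinates, and restrict the next argument to the $(x,y)$-plane.

**Non-existence of a decomposition for (13).** Let $\Phi$ be convex, and suppose that $H=\Phi-U$ is uniformly continuous. Put $h=1/8$ and
$$
\delta_h^2F(x,y)=F(x+h,y)-2F(x,y)+F(x-h,y).
$$
Let $I$ be an interval such that $g(I)$ has length one, and let $y_0\in I$. We claim that
$$
\sup_{x\in\mathbb R,\ y\in I}|H(x,y)-H(x,y_0)|>\frac{h^2}{16}. \tag{20}
$$

Fix $x$. Each of the two conditions $\operatorname{dist}(z\pm x,\mathbb Z)\le5/16$ excludes a subset of $g(I)$ of measure $3/8$. Hence some $y\in I$ satisfies both with $z=g(y)$. For this $y$, both $q$-terms in (13) are affine in the first variable on $[x-h,x+h]$. Thus $\delta_h^2U(x,y)=-h^2/2$, and convexity of $\Phi$ gives $\delta_h^2H(x,y)\ge h^2/2$.

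If (20) failed, we would have $\delta_h^2H(x,y_0)\ge h^2/4$ for every $x$. The increments $H((n+1)h,y_0)-H(nh,y_0)$ would then tend to infinity, which contradicts uniform continuity. This proves (20).

For $g(y)=y^2$, take $I=[\sqrt n,\sqrt{n+1}]$. The length of $I$ tends to zero, so (20) contradicts the uniform continuity of $H$. No such decomposition exists.

For $g(y)=My$ with $M\ge1$, take $I=[0,1/M]$. Then (20) forces the Lipschitz constant of $H$ to exceed $M/1024$, while $\nabla^2U\preceq CM^2I_d$ for a constant $C$ depending only on $q$. The order $\sqrt\Lambda$ is therefore necessary, which completes the proof of Theorem 9(3). ∎
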